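# A MATRIX CUBE THEOREM FOR A GIVEN NUMBER OF UNCERTAIN PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matrix Cube Theorem of Ben-Tal and Nemirovski says that the standard semidefinite approximation of a real Linear Matrix Inequality (LMI) with interval uncertainty is tight within a factor $\vartheta(\mu)$, where $\mu$ bounds the ranks of the perturbation matrices. This factor is optimal when the number $L$ of uncertain parameters is unrestricted. For every $\mu\ge2$ and every $L$ we obtain a strictly smaller factor, again independent of the size of the matrices. For rank two, $\frac\pi2$ is replaced with $L\sin\frac{\pi}{2L}$, which is the exact worst-case factor of the approximation for each $L$. For general $\mu\ge2$, we gain a constant factor when $L=O(\mu)$, and show that $\vartheta(\mu)$ is asymptotically exact if and only if $L/\mu\to\infty$.

**Key words.** Matrix Cube problem, robust semidefinite optimization, matrix geometric mean, quadratic Lyapunov stability

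**AMS subject classifications.** 90C22, 90C34, 15A45, 93D09

## 1. Introduction

The subject of this paper is the following problem.

> MatrCube: *Given $\rho>0$ and matrices $B^0,\dots,B^L$ from the space $\mathbf S^m$ of real symmetric $m\times m$ matrices, decide whether the matrix box*
> $$\mathcal C[\rho]=\Big\{B^0+\sum_{\ell=1}^Lu_\ell B^\ell:\ \|u\|_\infty\le\rho\Big\}$$
> *lies in the positive semidefinite cone $\mathbf S^m_+$.*

We call $B^1,\dots,B^L$ the *edges* of the box. The problem arises whenever one has to verify that a design vector $x$ satisfies an LMI with interval uncertainty,
$$B^0[x]+\sum_{\ell=1}^Lu_\ell B^\ell[x]\succeq0\qquad\forall(u:\|u\|_\infty\le\rho),\tag{1}$$
where the $B^\ell[x]$ are affine in $x$. A basic example is the search for a quadratic Lyapunov function common to all instances of an interval matrix. There $L$ is the number of uncertain entries, and every edge has rank at most 2.

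MatrCube is NP-hard. Ben-Tal and Nemirovski [2] replaced it with the system of LMIs
$$X_\ell\succeq\pm\rho B^\ell,\quad\ell=1,\dots,L,\qquad\sum_{\ell=1}^LX_\ell\preceq B^0,\tag{2}$$
whose solvability implies $\mathcal C[\rho]\subset\mathbf S^m_+$. Their Matrix Cube Theorem is a partial converse. If the edges have ranks at most $\mu$ and (2) is unsolvable, then $\mathcal C[\vartheta(\mu)\rho]\not\subset\mathbf S^m_+$, where
$$\frac1{\vartheta(k)}=\min_{\alpha\in\mathbf R^k,\ \|\alpha\|_1=1}\mathbf E\Big|\sum_{i=1}^k\alpha_i\xi_i^2\Big|,\qquad\xi\sim\mathcal N(0,I_k).\tag{3}$$
The function $\vartheta$ is nondecreasing, and $\vartheta(2)=\frac\pi2$. Helton, Klep, McCullough and Schweighofer [8] evaluated it; their formula gives
$$\vartheta(k)=(1+o(1))\frac{\sqrt{\pi k}}2,\qquad k\to\infty.\tag{4}$$
They also proved that no factor smaller than $\vartheta(\mu)$ is valid for all $L$ at once.

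Less is known for a given $L$. A dilation theorem of Passer, Shalit and Solel [11] yields the factor $\sqrt L$ for all ranks, and $\min\{\vartheta(\mu),\sqrt L\}$ is the best earlier general bound known to us. The Hermitian version of the question is equivalent to a problem on the compatibility of quantum measurements [6]. In that setting, Bluhm, Lancien and Nechita [5] showed by a random construction that the order $\sqrt L$ is correct for $L\le3m$. Exact values for $2\times2$ Hermitian matrices with $L=4$ and $L=6$ were found only recently [10], following [4]. For real traceless $2\times2$ edges and $B^0=I$, the question concerns signed sums of plane vectors. There the constant $L\sin\frac\pi{2L}$ comes from the isoperimetric inequality for polygons; see Grundbacher [7].

Our main result can be summarized as follows.

> (M) *Let the edges have ranks at most $\mu$, where $\mu\ge2$, and let $m$ be arbitrary. If* (2) *is unsolvable, then $\mathcal C[\theta\rho]\not\subset\mathbf S^m_+$ for a factor $\theta=\vartheta(\mu,L)$ such that*
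> $$\Big(\frac{\theta}{\vartheta(\mu)}\Big)^2+\Big(\frac{\theta^2}{18L}\Big)^2\le1.$$
> *For rank two,*
> $$\vartheta(2,L)=L\sin\frac\pi{2L},$$
> *and this value cannot be reduced for any $L$.*

Thus the new factor is always below $\vartheta(\mu)$. For rank two it is below both earlier bounds as soon as $L\ge3$. The constant 18 is crude: for large $\mu$ and $L=\lfloor\vartheta^2(\mu)\rfloor$, where the two earlier bounds meet, we prove that $\vartheta(\mu,L)\le0.92\,\vartheta(\mu)$. When $B^0\succ0$, the number $L$ can be replaced with a computable quantity $\nu\le L$ that measures how much the ranges of the edges overlap. For $\mu\ge3$ we do not determine the exact worst-case factor.

The proof adds one step to the Gaussian argument of [2]. We show that a box contained in $\mathbf S^m_+$ stays there when all its edges are simultaneously bent outwards into certain arcs, and we average over the resulting larger set. This is a matrix counterpart of the spindle convexity of a Euclidean ball [3]: together with two points, a ball contains every short circular arc of its own radius that joins them.

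Section 2 contains the proof of the upper bounds in (M). Section 3 shows that the rank two bound is exact and determines when $\vartheta(\mu)$ is asymptotically exact. Section 4 treats Lyapunov Stability Analysis and Synthesis.

For a symmetric matrix $B$, we write $\|B\|$ for the operator norm and $\|B\|_1$ for the sum of the moduli of the eigenvalues. Note that $C\succeq\pm B$ implies $\mathrm{Tr}\,C\ge\|B\|_1$. We use two facts from [2]. First, if (2) is unsolvable, then by semidefinite duality there exists $U\succeq0$ with
$$\rho\sum_{\ell=1}^L\|U^{1/2}B^\ell U^{1/2}\|_1>\mathrm{Tr}(UB^0)\tag{5}$$
(see [2, (12)]). By continuity and homogeneity, we can take $U\succ0$ and $\mathrm{Tr}\,U=1$. Second, by [2, (13)–(15)],
$$\mathbf E\Big|\sum_i\alpha_i\xi_i^2\Big|\ge\frac2\pi\|\alpha\|_2\qquad\forall\alpha\in\mathbf R^k.\tag{6}$$

We also need the *geometric mean* $P\#Q$ of positive semidefinite matrices [1, 12]. It is the largest symmetric $X$ such that $\begin{bmatrix}P&X\\X&Q\end{bmatrix}\succeq0$, and it equals $(PQ)^{1/2}$ when $P$ and $Q$ commute. The extremal description shows that the mean is symmetric in $P,Q$ and positively homogeneous. It also shows that the mean commutes with invertible congruences and with padding by zero rows and columns, and that
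$$(P+P')\#(Q+Q')\succeq P\#Q+P'\#Q'.$$

## 2. The Matrix Cube problem with $L$ edges

When $B^0\succ0$, let $P_\ell$ be the orthoprojector onto the range of $(B^0)^{-1/2}B^\ell(B^0)^{-1/2}$. We call a real $\nu\ge1$ an *overlap bound* for the box if either $\nu\ge L$, or $B^0\succ0$ and $\sum_\ell P_\ell\preceq\nu I$.

Let $\mathcal K_k$ be the convex cone of pairs $(B,C)\in\mathbf S^k\times\mathbf S^k$ with $C\succeq\pm B$. For such a pair and $v\in[-1,1]$, put $s=\sqrt{1-v^2}$ and
$$H_v(B,C)=vB+C-(C+sB)\#(C-sB),\qquad W(B,C)=\mathbf E\sup_{|v|\le1}\xi^TH_v(B,C)\xi,\tag{7}$$
where $\xi\sim\mathcal N(0,I_k)$. The values $v=\pm1$ give $W(B,C)\ge\mathbf E|\xi^TB\xi|$, and the right-hand side is the quantity used in [2].

Let $\Phi_k$ be the largest convex function on $[0,1]$ such that $\Phi_k(\|B\|_1)\le W(B,C)$ for all $(B,C)\in\mathcal K_k$ with $\mathrm{Tr}\,C=1$. Since $W\ge0$, $W(0,C)=0$ and $W(C,C)=\mathrm{Tr}\,C$, we have $0\le\Phi_k(t)\le t$. For $\nu\ge1$, define
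$$\vartheta(k,\nu)=\sup\{\nu t:\ 0\le t\le1,\ \nu\Phi_k(t)\le1\}\in[1,\nu].\tag{8}$$

**THEOREM 2.1.** *Consider problem* MatrCube *with edges of ranks at most $\mu$, where $\mu\ge2$, and let $\nu$ be an overlap bound (for instance, $\nu=L$).*

(i) *If system* (2) *is unsolvable, then $\mathcal C[\vartheta(\mu,\nu)\rho]\not\subset\mathbf S^m_+$.*

(ii.a) *One has $\Phi_2(t)=\frac2\pi\arcsin t$, and hence*
$$\vartheta(2,\nu)=\nu\sin\frac\pi{2\nu}.\tag{9}$$

(ii.b) *For all $k\ge2$ and $\nu\ge1$, the number $\theta=\vartheta(k,\nu)$ satisfies*
$$\Big(\frac\theta{\vartheta(k)}\Big)^2+\Big(\frac{\theta^2}{18\nu}\Big)^2\le1.\tag{10}$$

(ii.c) *Let $g\sim\mathcal N(0,1)$, and let $\zeta$ be independent of $g$ and uniform on $[-1,1]$. For every $\epsilon\in(0,1)$ there is $k_\epsilon$ such that for all $k\ge k_\epsilon$ and $\nu\ge1$, the number $\theta=\vartheta(k,\nu)$ satisfies*
$$\mathbf E\Big|\theta\sqrt{2/k}\,g+\frac{\theta^2}\nu\zeta\Big|\le\frac1{1-\epsilon}.\tag{11}$$
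*In particular, $\vartheta(k,\nu)\le0.92\,\vartheta(k)$ for all sufficiently large $k$ and all $\nu\le\vartheta^2(k)$.*

*Proof.* (i): Put $\theta=\vartheta(\mu,\nu)$ and suppose that $\mathcal C[\theta\rho]\subset\mathbf S^m_+$. We show that (2) is solvable.

$1^0$. Zero edges can be discarded, and if none remain there is nothing to prove. Since $B^0\succeq\pm\theta\rho B^\ell$, all edges vanish on the kernel of $B^0$. After restricting to the range of $B^0$ and applying a congruence, we may assume that $B^0=I$ and $\sum_\ell P_\ell\preceq\nu I$. Put $A_\ell=\theta\rho B^\ell$. As the cube is symmetric about the origin,
$$\Big\|\sum_\ell u_\ell A_\ell\Big\|\le1\qquad\forall(u:\|u\|_\infty\le1).\tag{12}$$

$2^0$. The next lemma bends the edges. Observe that for $\|A\|\le1$,
$$H_v(A,I)=vA+I-\big(I-(1-v^2)A^2\big)^{1/2}.$$

**LEMMA 2.2.** *If* (12) *holds, then $\big\|\sum_\ell H_{v_\ell}(A_\ell,I)\big\|\le1$ for all $v_1,\dots,v_L\in[-1,1]$.*

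*Proof.* Let $K,A$ be symmetric matrices with $\|K\pm A\|\le1$, and let $|v|\le1$. Then
$$(K+vA)^2+(1-v^2)A^2=\tfrac{1+v}2(K+A)^2+\tfrac{1-v}2(K-A)^2\preceq I.$$
Put $R=(I-(1-v^2)A^2)^{1/2}$, so that $0\preceq R\preceq I$ and $(K+vA)^2\preceq R^2$. The matrix square root is monotone, so $-R\preceq K+vA\preceq R$. Adding $I-R$, we get
$$-I\preceq I-2R\preceq K+H_v(A,I)\preceq I.$$

Now consider, for $j=0,\dots,L$, the statement
$$\Big\|\sum_{\ell\le j}H_{v_\ell}(A_\ell,I)+\sum_{\ell>j}u_\ell A_\ell\Big\|\le1\qquad\forall(u:\|u\|_\infty\le1).$$
For $j=0$ this is (12). To pass from $j-1$ to $j$, apply the above with $A=A_j$ and with $K$ equal to the sum of all other terms. The case $j=L$ is the lemma. □

$3^0$. Fix $U\succ0$ with $\mathrm{Tr}\,U=1$. The numbers $v_\ell$ in Lemma 2.2 can be chosen independently of one another, so
$$\sum_\ell\sup_{|v|\le1}x^TH_v(A_\ell,I)x\le x^Tx\qquad\forall x\in\mathbf R^m.\tag{13}$$
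We average this inequality over $x\sim\mathcal N(0,U)$.

Write $A_\ell=V_\ell D_\ell V_\ell^T$, where the columns of $V_\ell$ form an orthonormal basis of the range of $A_\ell$. The matrix $H_v(A,I)$ is obtained by applying to $A$ a scalar function that vanishes at zero. Hence $H_v(A_\ell,I)=V_\ell H_v(D_\ell,I)V_\ell^T$. Put
$$C_\ell=V_\ell^TUV_\ell\succ0,\qquad G_\ell=C_\ell^{1/2}D_\ell C_\ell^{1/2}.$$
Then $C_\ell\succeq\pm G_\ell$, the vector $V_\ell^Tx$ is $\mathcal N(0,C_\ell)$, and $H_v(G_\ell,C_\ell)=C_\ell^{1/2}H_v(D_\ell,I)C_\ell^{1/2}$. So the expectation of the $\ell$-th term in (13) is $W(G_\ell,C_\ell)$.

The matrix $U^{1/2}V_\ell C_\ell^{-1/2}$ has orthonormal columns. Therefore
$$t_\ell:=\|U^{1/2}A_\ell U^{1/2}\|_1=\|G_\ell\|_1\le c_\ell:=\mathrm{Tr}\,C_\ell=\mathrm{Tr}(UP_\ell).$$
Pad $G_\ell$ and $C_\ell$ with zeros to size $\mu\times\mu$. By homogeneity of $W$ and the definition of $\Phi_\mu$,
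$$\sum_\ell c_\ell\,\Phi_\mu(t_\ell/c_\ell)\le\sum_\ell W(G_\ell,C_\ell)\le1.\tag{14}$$

$4^0$. We have $\sum_\ell c_\ell\le\nu$ and $\Phi_\mu(0)=0$. Apply Jensen's inequality with weights $c_\ell/\nu$ at the points $t_\ell/c_\ell$ and the remaining weight at 0. Then (14) gives $\nu\Phi_\mu(\nu^{-1}\sum_\ell t_\ell)\le1$, so that $\sum_\ell t_\ell\le\theta$ by (8). In other words,
$$\rho\sum_\ell\|U^{1/2}B^\ell U^{1/2}\|_1\le1=\mathrm{Tr}(UB^0).$$
Thus no $U$ satisfies (5), and (2) is solvable. This proves (i).

(ii): By (8), if $\varphi$ is continuous and convex on $[0,1]$, and $W(B,C)\ge\varphi(\|B\|_1)$ for all $(B,C)\in\mathcal K_k$ with $\mathrm{Tr}\,C=1$, then
$$\nu\,\varphi\big(\vartheta(k,\nu)/\nu\big)\le1.\tag{15}$$
So we need lower bounds on $W(B,C)$ in terms of $t=\|B\|_1$, given that $\mathrm{Tr}\,C=1$.

If $B$ is positive or negative semidefinite, then $W(B,C)\ge\mathbf E|\xi^TB\xi|=t$. For indefinite $B$ we symmetrize, as is done for problem (3) in [2, 8]. By the properties of the geometric mean, $W$ is convex on $\mathcal K_k$, is invariant under simultaneous orthogonal conjugation of $B$ and $C$, and satisfies $W(-B,C)=W(B,C)$.

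Take $B$ diagonal, with the first $p\ge1$ diagonal entries positive and the other $q=k-p\ge1$ nonpositive. Average $(B,C)$ over conjugations by the signed permutation matrices that preserve these two groups of coordinates. This keeps $t$ and $\mathrm{Tr}\,C$, does not increase $W$, and produces a *reduced pair*
$$B=\mathrm{Diag}\Big\{\frac{\beta_1}pI_p,-\frac{\beta_2}qI_q\Big\},\qquad C=\mathrm{Diag}\Big\{\frac{\gamma_1}pI_p,\frac{\gamma_2}qI_q\Big\},\tag{16}$$
where $0<\beta_i\le\gamma_i$, $\beta_1+\beta_2=t$ and $\gamma_1+\gamma_2=1$.

(ii.a): Here $p=q=1$. Average (16) once more, with the pair obtained by swapping the two coordinates and changing the sign of $B$. We arrive at
$$B=\tfrac t2\mathrm{Diag}\{1,-1\},\qquad C=\tfrac12I.$$
For this pair, polar coordinates give
$$W(B,C)=\frac2\pi\int_0^{\pi/2}\max_{|v|\le1}\Big[vt\sin\phi+1-\sqrt{1-t^2+v^2t^2}\Big]d\phi.$$

Let $t=\sin\omega$ with $0<\omega<\frac\pi2$; the endpoints follow by continuity of the integral. The bracket is concave in $v\in\mathbf R$ and is stationary when $vt=\cos\omega\tan\phi$. For $\phi\le\omega$ this point is feasible, and the maximum is $1-\cos\omega\cos\phi$. For $\phi>\omega$ the maximum is attained at $v=1$ and equals $\sin\omega\sin\phi$. Hence
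$$W(B,C)=\frac2\pi\big[(\omega-\cos\omega\sin\omega)+\sin\omega\cos\omega\big]=\frac2\pi\arcsin t.$$
This function is convex, and it is at most $t$, which covers semidefinite $B$. So it equals $\Phi_2$, and (9) follows.

(ii.b): $1^0$. For the pair (16), put
$$Y_1=\frac1p\sum_{i\le p}\xi_i^2,\qquad Y_2=\frac1q\sum_{i>p}\xi_i^2,\qquad w_i=\frac{\beta_i^2}{\gamma_i},$$
$$Q=\beta_1Y_1-\beta_2Y_2,\qquad Z=w_1Y_1+w_2Y_2.$$
Then $w_i\le\beta_i$, and $w_1+w_2\ge t^2$ by the Cauchy inequality. Since $1-\sqrt{1-y}\ge y/2$ on $[0,1]$, we have $\xi^TH_v(B,C)\xi\ge vQ+\frac{1-v^2}2Z$.

The maximum of the right-hand side over $|v|\le1$ is $|Q|$ if $|Q|\ge Z$, and is $(Q^2+Z^2)/(2Z)$ otherwise. In both cases it equals the average of $|Q+\zeta Z|$ over $\zeta\in[-1,1]$. So, with $\zeta$ uniform on $[-1,1]$ and independent of $\xi$,
$$W(B,C)\ge\mathbf E|Q+\zeta Z|=\mathbf E\,\psi(\beta_1+\zeta w_1,\ \beta_2-\zeta w_2),\tag{17}$$
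where $\psi(x_1,x_2)=\mathbf E|x_1Y_1-x_2Y_2|$.

$2^0$. By (3), $\psi(x_1,x_2)\ge(x_1+x_2)/\vartheta(k)$ for $x_1,x_2\ge0$. We need this inequality with a remainder.

**LEMMA 2.3.** *For all $p,q\ge1$ with $p+q=k$ there exists $\tau_*$, $|\tau_*|\le\frac2\pi$, such that for all $x_1,x_2\ge0$*
$$\psi^2(x_1,x_2)\ge\Big(\frac{x_1+x_2}{\vartheta(k)}\Big)^2+0.31^2\big[(1-\tau_*)x_1-(1+\tau_*)x_2\big]^2.\tag{18}$$

*Proof.* By homogeneity, take $x_1=\frac{1+\tau}2$ and $x_2=\frac{1-\tau}2$ with $|\tau|\le1$, and write $h(\tau)=\psi(x_1,x_2)$. The bracket in (18) is then $\tau-\tau_*$.

Let $a=p/2$ and $b=q/2$. The joint density of $(Y_1,Y_2)$ is proportional to $y_1^{a-1}y_2^{b-1}e^{-ay_1-by_2}$. Substitute $y_1=r(1-z)$, $y_2=r(1+z)$ and integrate out $r$. This gives
$$h(\tau)=\int_{-1}^1|\tau-z|f(z)\,dz,\qquad f(z)=\mathrm{const}\cdot\frac{(1-z)^{a-1}(1+z)^{b-1}}{N(z)^{a+b+1}},$$
where $N(z)=a(1-z)+b(1+z)$ and $\int f=\mathbf E\frac{Y_1+Y_2}2=1$. In particular, $|h'|\le1$ and $h''=2f$ on $(-1,1)$.

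The function $F(z)=(1-z^2)N(z)f(z)$ tends to 0 as $z\to\pm1$, and
$$\frac{F'(z)}{F(z)}=-\frac a{1-z}+\frac b{1+z}-\frac{(a+b)(b-a)}{N(z)}=\frac{-4abz}{(1-z^2)N(z)}.$$
Thus $F'(z)=-4ab\,zf(z)$, and
$$h(\tau)-\tau h'(\tau)=\int_\tau^1zf\,dz-\int_{-1}^\tau zf\,dz=\frac{F(\tau)}{2ab}=4x_1x_2\Big(\frac{x_1}p+\frac{x_2}q\Big)h''(\tau).$$
The coefficient of $h''$ is at most $4(x_1^2/p+x_2^2/q)$, which is at most $\pi^2h^2$ by (6). Jensen's inequality gives $|\tau|\le h(\tau)$, so the left-hand side is at least $h(1-|h'|)$. Since $h>0$, it follows that
$$\tfrac12(h^2)''=hh''+(h')^2\ge\frac{1-|h'|}{\pi^2}+(h')^2\ge\frac1{\pi^2}-\frac1{4\pi^4}>0.31^2.$$

Let $\tau_*$ minimize $h$ on $[-1,1]$. Then $h^2(\tau)\ge h^2(\tau_*)+0.31^2(\tau-\tau_*)^2$, and $h(\tau_*)\ge1/\vartheta(k)$ by (3). This is (18). Finally, $Y_1-Y_2$ is an average of differences $\xi_i^2-\xi_j^2$ with $i\ne j$, so
$$|\tau_*|\le h(\tau_*)\le h(0)\le\tfrac12\mathbf E|\xi_1^2-\xi_2^2|=\tfrac2\pi.\qquad\square$$

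$3^0$. Apply (18) with $x_1=\beta_1+\zeta w_1\ge0$ and $x_2=\beta_2-\zeta w_2\ge0$. The mean of $x_1+x_2$ is $t$. The bracket in (18) is affine in $\zeta$, with slope
$$(1-\tau_*)w_1+(1+\tau_*)w_2\ge(1-\tfrac2\pi)t^2,$$
and its mean modulus is at least half of this slope. Note that $0.31\cdot\frac12(1-\frac2\pi)>\frac1{18}$. So (17) and the convexity of the Euclidean norm yield
$$W(B,C)\ge\varphi(t):=\sqrt{\big(t/\vartheta(k)\big)^2+\big(t^2/18\big)^2}.$$
The same bound holds for semidefinite $B$, because $\vartheta(k)\ge\frac\pi2$ implies $\varphi(t)\le t$. The function $\varphi$ is convex, being the Euclidean norm of a pair of nonnegative convex functions. Now (15) gives (10).

(ii.c): $1^0$. The function $M(x,y)=\mathbf E|xg+y\zeta|$ is a norm on $\mathbf R^2$, nondecreasing in $|x|$ and $|y|$. Hence $t\mapsto M(t\sqrt{2/k},t^2)$ is convex. By (15), relation (11) will follow once we show that for all large $k$ and all $(B,C)\in\mathcal K_k$ with $\mathrm{Tr}\,C=1$,
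$$W(B,C)\ge(1-\epsilon)M\big(t\sqrt{2/k},\,t^2\big).\tag{19}$$

Suppose that (19) fails along a sequence of pairs with $k\to\infty$; then $t>0$. We always have $W\ge t^2/2$, by (17) or by semidefiniteness of $B$. Also $M(t\sqrt{2/k},t^2)\le t\sqrt{2/k}+t^2/2$. The failure of (19) therefore forces $t=O(k^{-1/2})$ and $W=o(t)$. So $B$ is eventually indefinite, and we may take the pairs in the form (16).

From $W\ge\mathbf E|Q|\ge|\beta_1-\beta_2|$ we get $\beta_i/t\to\frac12$. From (6) we get $\beta_1^2/p+\beta_2^2/q=o(t^2)$. Hence $p,q\to\infty$. Put
$$\sigma^2=\mathrm{Var}\,Q=2\Big(\frac{\beta_1^2}p+\frac{\beta_2^2}q\Big)\ge\frac{2t^2}k,\qquad w=w_1+w_2\ge t^2.$$
Then $\mathbf E|Z-w|=o(w)$. By the Central Limit Theorem, $(Q-\mathbf EQ)/\sigma$ converges in distribution to $g$. Its second moment is 1, so expectations of 1-Lipschitz functions converge as well, uniformly over such functions. Using (17) and the symmetry of the distribution of $\sigma g+w\zeta$, we obtain
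$$W\ge\mathbf E\big|\mathbf EQ+\sigma g+w\zeta\big|-o(\sigma+w)\ge(1-o(1))M(\sigma,w)\ge(1-o(1))M\big(t\sqrt{2/k},t^2\big).$$
This contradiction proves (19), and with it (11).

$2^0$. The even function $y\mapsto\mathbf E|\sqrt{\pi/2}\,g+y|$ equals 1 at zero and has second derivative $\frac2\pi e^{-y^2/\pi}\ge\frac2\pi(1-y^2/\pi)$. So it is at least $1+\frac{y^2}\pi-\frac{y^4}{6\pi^2}$. For $z=0.92$ this gives
$$M\big(z\sqrt{\pi/2},z^2\big)\ge z\Big(1+\frac{z^2}{3\pi}-\frac{z^4}{30\pi^2}\Big)>1.0003.$$
If $\theta>z\vartheta(k)$ and $\nu\le\vartheta^2(k)$, then by (4) the left-hand side of (11) is at least $1.0003-o(1)$. This is impossible for $\epsilon=10^{-4}$ and large $k$. □

For uncertain LMIs, the theorem takes the following form.

**COROLLARY 2.4.** *Let $\mu\ge2$ and $\mathrm{rank}(B^\ell[x])\le\mu$ for all $x$ and $\ell=1,\dots,L$. Consider the system of LMIs*
$$X_\ell\succeq\pm\rho B^\ell[x],\quad\ell=1,\dots,L,\qquad\sum_\ell X_\ell\preceq B^0[x].\tag{20}$$
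*Every $x$ that extends to a solution of* (20) *satisfies* (1)*. Every other $x$ violates* (1) *once $\rho$ is increased to $\vartheta(\mu,L)\rho$.*

REMARK 2.1. The overlap can stay bounded as $L$ grows. Suppose that $D\preceq B^0\preceq\kappa D$ for a diagonal $D\succ0$, that $B^\ell$ is supported on $J_\ell\times J_\ell$, and that every index belongs to at most $\Delta\ge1$ of the sets $J_\ell$. Then $\kappa\Delta$ is an overlap bound. Indeed, $E_\ell=(B^0)^{1/2}P_\ell(B^0)^{1/2}$ has the same range as $B^\ell$ and satisfies $E_\ell\preceq\kappa D$. So $E_\ell$ is dominated by the part of $\kappa D$ supported on $J_\ell$, and $\sum_\ell E_\ell\preceq\kappa\Delta D\preceq\kappa\Delta B^0$.

REMARK 2.2. The bound $\sqrt L$ of [11] also holds with $\nu$ in place of $L$. Averaging $(\sum_\ell u_\ell A_\ell)^2\preceq I$ over random signs gives $\sum_\ell A_\ell^2\preceq I$. The Cauchy inequality gives $t_\ell^2\le c_\ell\,\mathrm{Tr}(UA_\ell^2)$, whence $\sum_\ell t_\ell\le\sqrt\nu$. So the factor in Theorem 2.1(i) can be taken as $\min\{\vartheta(\mu,\nu),\sqrt\nu\}$. We claim no improvement on the square root bound when $\nu$ is much smaller than $\mu$.

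## 3. Sharpness of the factors

Let $\vartheta_*(\mu,L)$ be the exact worst-case factor of (2). This is the infimum of those $\theta$ for which unsolvability of (2) implies $\mathcal C[\theta\rho]\not\subset\mathbf S^m_+$, for all $m$, all $\rho>0$ and all boxes with $L$ edges of ranks at most $\mu$. By Theorem 2.1, $\vartheta_*(\mu,L)\le\vartheta(\mu,L)$.

### 3.1. Edges of rank two

Here we can give the complete answer even when each edge is scaled by its own factor.

**THEOREM 3.1.** *For $r_1,\dots,r_L\ge0$, the following are equivalent.*

(a) *For every $m$ and every box with $L$ edges of ranks at most 2, the inclusion $\mathcal C[1]\subset\mathbf S^m_+$ implies solvability of the system $X_\ell\succeq\pm r_\ell B^\ell$, $\sum_\ell X_\ell\preceq B^0$.*

(b) *One has $\sum_\ell r_\ell\sin\omega_\ell\le1$ whenever $\omega_\ell\ge0$ and $\sum_\ell\omega_\ell=\frac\pi2$.*

*In particular, $\vartheta_*(2,L)=L\sin\frac\pi{2L}$ for every $L\ge1$.*

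*Proof.* (b)⇒(a): Normalize $B^0=I$ as in the proof of Theorem 2.1(i), and take $A_\ell=B^\ell$. For $U\succ0$ of unit trace, the numbers $c_\ell$ in (14) are at most 1, so $\Phi_2(t_\ell)\le c_\ell\Phi_2(t_\ell/c_\ell)$. Hence
$$\sum_{\ell=1}^L\arcsin\|U^{1/2}B^\ell U^{1/2}\|_1\le\frac\pi2.\tag{21}$$
Increase the angles in (21) until they sum to $\frac\pi2$, and apply (b). We get $\sum_\ell r_\ell t_\ell\le1$, which rules out (5) for the edges $r_\ell B^\ell$ and $\rho=1$.

(a)⇒(b): We use inscribed polygons, as in the planar problem of [7]. Given the angles, let $z_j\in\mathbf R^2$, $j=0,\dots,L$, be the unit vector with polar angle $2\sum_{\ell\le j}\omega_\ell$. Put $b_\ell=(z_\ell-z_{\ell-1})/2$, so that $\|b_\ell\|_2=\sin\omega_\ell$. The centrally symmetric polygon with vertices $\pm z_j$ has sides $\pm2b_\ell$, and thus equals the sum of the segments $[-b_\ell,b_\ell]$. This sum therefore lies in the unit disk.

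Take
$$B^0=I_2,\qquad B^\ell=\begin{bmatrix}b_{\ell1}&b_{\ell2}\\b_{\ell2}&-b_{\ell1}\end{bmatrix}.$$
The eigenvalues of $\sum_\ell u_\ell B^\ell$ are $\pm\|\sum_\ell u_\ell b_\ell\|_2$, so $\mathcal C[1]\subset\mathbf S^2_+$. The matrices provided by (a) satisfy
$$2\ge\sum_\ell\mathrm{Tr}\,X_\ell\ge\sum_\ell r_\ell\|B^\ell\|_1=2\sum_\ell r_\ell\sin\omega_\ell,$$
which is (b).

For the last claim, take all $r_\ell$ equal. By concavity, the maximum of $\sum_\ell\sin\omega_\ell$ in (b) is $L\sin\frac\pi{2L}$. □

### 3.2. Edges of arbitrary rank

We now determine how many edges it takes for the worst case to approach $\vartheta(\mu)$. The lower bound uses randomly rotated edges, in the spirit of [5, 8].

**THEOREM 3.2.** *There is an absolute constant $c$ such that for all $\mu\ge2$ and $L\ge1$*
$$\frac{\vartheta(\mu)}{1+c\sqrt{\mu/L}}\ \le\ \vartheta_*(\mu,L)\ \le\ \vartheta(\mu)\left(\frac2{1+\sqrt{1+\vartheta^4(\mu)/(81L^2)}}\right)^{1/2}.\tag{22}$$
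*Consequently, along any sequence of pairs $(\mu,L)$ with $\mu\ge2$, the ratio $\vartheta_*(\mu,L)/\vartheta(\mu)$ tends to 1 if and only if $L/\mu\to\infty$.*

*Proof.* The upper bound is (10) solved for $\theta$. By (4), $\vartheta^2(\mu)/\mu$ lies between two positive absolute constants, so the last claim follows from (22). It remains to prove the lower bound. All constants in $O(\cdot)$ below are absolute.

$1^0$. Since $\vartheta(\mu)>1$, a minimizer $\alpha\in\mathbf R^\mu$ in (3) has entries of both signs. By averaging, we can take it to have $p$ entries $\beta_1/p$ and $q=\mu-p$ entries $-\beta_2/q$, where $\beta_1+\beta_2=1$. We have $|\beta_1-\beta_2|\le1/\vartheta(\mu)\le\frac2\pi$, so $\beta_1,\beta_2>\frac16$. By (6), $\beta_1^2/p+\beta_2^2/q=O(1/\mu)$. Thus $D=\mu\,\mathrm{Diag}\{\alpha\}$ satisfies
$$\|D\|=O(1),\qquad\|D\|_1=\mu,\qquad\mathbf E|y^TDy|=1/\vartheta(\mu),$$
where $y$ is uniform on the unit sphere of $\mathbf R^\mu$.

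$2^0$. Let $B^0=I_\mu$ and $B^\ell=O_\ell^TDO_\ell$, with independent Haar distributed orthogonal matrices $O_\ell$. Put
$$\Lambda=\max_{\|x\|_2=1}\sum_\ell|x^TB^\ell x|.$$
Let $\varepsilon_\ell$ be independent random signs. The symmetrization and contraction inequalities [9, Lemma 6.3 and Theorem 4.12] give
$$\mathbf E\Lambda\le\frac L{\vartheta(\mu)}+2\,\mathbf E\max_{\|x\|_2=1}\Big|\sum_\ell\varepsilon_\ell|x^TB^\ell x|\Big|\le\frac L{\vartheta(\mu)}+4\,\mathbf E\Big\|\sum_\ell\varepsilon_\ell B^\ell\Big\|.$$

A $K$-Lipschitz function of $y$, after centering, has subgaussian norm $O(K/\sqrt\mu)$ [13, Theorem 5.1.4]. The function $y^TDy$ is $O(1)$-Lipschitz on the sphere, and its mean is $O(\mu^{-1/2})$. So for a fixed unit vector $x$, the sum $\sum_\ell\varepsilon_\ell x^TB^\ell x$ of independent centered variables has subgaussian norm $O(\sqrt{L/\mu})$.

The sphere has a $\frac14$-net with at most $9^\mu$ points. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net. Hence $\mathbf E\|\sum_\ell\varepsilon_\ell B^\ell\|=O(\sqrt L)$, and some realization satisfies $\Lambda\le L/\vartheta(\mu)+O(\sqrt L)$.

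$3^0$. For this realization, $\mathcal C[1/\Lambda]\subset\mathbf S^\mu_+$. Taking traces in (2) shows that the system is unsolvable for $\rho>1/L$. Thus $\vartheta_*(\mu,L)\ge L/\Lambda$, which gives the lower bound in (22). □

For $L\ge\mu$, Theorem 3.2 places the relative gain $1-\vartheta_*(\mu,L)/\vartheta(\mu)$ between absolute constant multiples of $(\mu/L)^2$ and $(\mu/L)^{1/2}$. By Theorem 3.1, the first of these orders is the true one for $\mu=2$. We leave open the true order for $\mu\ge3$.

## 4. Application: Quadratic Lyapunov Stability Analysis and Synthesis

Consider the controlled system $\dot x=A(t)x+G(t)u$ with feedback $u=Kx$. Suppose that $L\ge1$ entries of $[A,G]$ are uncertain: each may deviate from its nominal value by at most $\rho$ times a given scale. Denote the resulting interval matrix by $\mathcal U_\rho$. As in [2, Section 3], the substitution $Z=KX$ turns the existence of a common quadratic Lyapunov function for the closed-loop system into solvability of
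$$X\succeq I,\qquad-I-AX-XA^T-GZ-Z^TG^T\succeq0\quad\forall[A,G]\in\mathcal U_\rho.\tag{23}$$
In the Analysis problem $K$ is given and $Z=KX$. In the Synthesis problem $Z$ is a free variable.

In either case, let $R_*$ be the supremum of those $\rho$ for which (23) is solvable. Let $\rho_*$ be the same supremum after the semi-infinite LMI in (23) is replaced with its approximation (20). This is the efficiently computable bound of [2], shown there to be accurate within the factor $\frac\pi2$.

**THEOREM 4.1.** *In both the Analysis and the Synthesis problem, if* (23) *is solvable for $\rho=0$, then*
$$\rho_*\le R_*\le L\sin\Big(\frac\pi{2L}\Big)\rho_*.$$

*Proof.* An uncertain entry in row $i$ of $[A,G]$ contributes to (23) an edge of the form $e_iy^T+ye_i^T$, where $e_i$ is the $i$-th coordinate vector and $y$ is linear in $(X,Z)$. Its rank is at most 2. Apply Corollary 2.4 and (9). □

For $L=2,3,4,5$ uncertain entries, the guarantee $1.570\ldots$ thus becomes $1.414\ldots$, $1.5$, $1.530\ldots$ and $1.545\ldots$, whatever the dimension of the system.
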